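# Paying for the noise as it arrives: Optimal data-dependent high probability bounds for adversarial linear bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an algorithm for adversarial linear bandits whose regret against an adaptive adversary is $\tilde O(\sqrt{d\min\{d,\log k\}S_T}+d^2)$ with high probability. Here $d$ is the dimension, $k\le\infty$ is the number of actions, and $S_T$ is the sum of squared differences between the observed losses and any predictable sequence of numbers. The algorithm runs in polynomial time and accesses the action set only through linear optimization. We deduce the same bound with $S_T$ replaced by the loss of the best action or by the path length of the losses. All three leading terms are optimal up to logarithmic factors. The best previous small-loss bound holding with high probability was $\tilde O(d^{7/2}\sqrt{L_T^*})$. A second algorithm, which keeps one weight per action and is tuned using $L_T^*$, has regret $O(\sqrt{dL_T^*\log(k/\delta)}+d\log(k/\delta))$, even when the actions change in every round.

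**Keywords:** Adversarial linear bandits, data-dependent bounds, high probability bounds, adaptive adversary.

## 1. Introduction

Fix a compact set $\mathcal A\subset\mathbb R^d$ with full-dimensional affine hull, and let $k=|\mathcal A|$, which may be infinite. In each of $T$ rounds an adversary who knows the past selects $y_t$ with $\|y_t\|_*:=\max_{a\in\mathcal A}|\langle a,y_t\rangle|\le1$. The learner selects $a_t\in\mathcal A$ and sees only $\ell_t=\langle a_t,y_t\rangle$. Its regret is

$$\mathrm{Reg}_T=\sum_{t=1}^T\ell_t-L_T^*,\qquad L_T^*=\min_{u\in\mathcal A}\sum_{t=1}^T\langle u,y_t\rangle .$$

We want to replace the horizon in the minimax bound by $L_T^*$ (for nonnegative losses) or by one of

$$S_T=\sum_{t=1}^T(\ell_t-m_t)^2,\qquad \mathrm{Path}_T=\sum_{t=1}^T\|y_t-y_{t-1}\|_* .$$

Here $y_0=0$, and $m_t\in[-1,1]$ is any number the learner chooses before round $t$.

**Contributions** All our bounds hold with high probability against adaptive adversaries. Write $\bar d=\min\{d,\log k\}$.

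1. We prove $\mathrm{Reg}_T=\tilde O(\sqrt{d\bar dS_T}+d^2)$ on every action set. The algorithm needs no bound on $S_T$, and its running time is polynomial given a linear optimization oracle. It uses a log determinant barrier to choose an exploration distribution and a linear bias together.

2. We deduce the bounds $\tilde O(\sqrt{d\bar dL_T^*}+d^2)$ and $\tilde O(\sqrt{d\bar d\,\mathrm{Path}_T}+d^2)$, without knowledge of either quantity. To our knowledge, the factor $\sqrt{d\log k}$ is new in all three bounds even for expected regret and unlimited computation.

3. For small losses we give a second algorithm with no extra logarithmic factors. It also applies to $k$ experts whose recommendations change arbitrarily. It subtracts an exploration distribution from its weights, where earlier algorithms add one.

**Related work** Our starting point is Zimmert and Lattimore (2022). They obtained $O(\sqrt{dT\log(k/\delta)})$ with high probability in time at least linear in $k$, and $\tilde O(d^2\sqrt T)$ in polynomial time. From them we take the ideas of lifting to matrices, regularizing by a log determinant, and cancelling estimation error with linear biases. They describe a literature divided among efficiency, data dependence and high probability. Theorem 3 achieves all three at the minimax rate.

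Lee et al. (2020) proved the first data-dependent high probability bounds for linear bandits. Ito et al. (2020) proved $\tilde O(d\sqrt{L_T^*})$ in expectation. Their second-order bound allows vector predictions, which we do not treat. Bubeck et al. (2019) proved $\tilde O(d^2\sqrt{\mathrm{Path}_T})$ in expectation, and the replay rule in Section 3.2 is adapted from their multi-armed algorithm. Allen-Zhu et al. (2018) proved a small-loss bound in expectation for multi-armed bandits with expert advice.

For worst-case regret, algorithms for convex losses give $\tilde O(d^{3/2}\sqrt T)$ efficiently and with high probability (Bakhtiari et al., 2026; He and Zhang, 2026). Near-optimal rates are known for paths, $m$-sets and the ball (Maiti et al., 2025; Bacchiocchi et al., 2026; Mayo, 2026).

| Paper | Regret | Efficient | High probability |
|---|---|---|---|
| Ito et al. 2020 | $d\sqrt{L_T^*}$ | yes | no |
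| Lee et al. 2020 | $d^{7/2}\sqrt{L_T^*}$ | yes | yes |
| Zimmert and Lattimore 2022 | $d^2\sqrt T$ | yes | yes |
| Zimmert and Lattimore 2022 | $\sqrt{d\bar dT}$ | no | yes |
| Bakhtiari et al. 2026 | $d^{3/2}\sqrt T$ | yes | yes |
| **This paper** | $\sqrt{d\bar dS_T}$, $\sqrt{d\bar dL_T^*}$, $\sqrt{d\bar d\,\mathrm{Path}_T}$ | yes | yes |

Table 1: Leading terms for general action sets, without logarithms.

Several of our tools come from elsewhere. Gaussian smoothing as a potential is from Abernethy et al. (2014), and Wei (2026) uses data-adaptive perturbations in linear bandits. Katz-Samuels et al. (2020) replace union bounds by Gaussian widths in stochastic pure exploration. Liu et al. (2024) use increasing matrix bonuses. The use of a barrier to keep a matrix above a sum of rank-one terms follows Batson et al. (2012).

**Notation** Let $n=d+1$. We lift $a$ to $(a,1)$ and use coordinates in a 2-barycentric spanner, which can be found with polynomially many oracle calls (Awerbuch and Kleinberg, 2004). Except in the results on expert advice, we therefore assume

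$$e_1,\dots,e_n\in\mathcal A\subseteq[-2,2]^n,\qquad\langle\mathbf 1,a\rangle=1\quad\text{for all }a\in\mathcal A .$$

Let $h(r)=\max_{a\in\mathcal A}\langle a,r\rangle$ and $h_+=\max\{h,0\}$. The function $h$ is sublinear and $2\sqrt n$-Lipschitz, and $h(r+c\mathbf 1)=h(r)+c$. The oracle returns a maximizer.

The Euclidean norm is $|\cdot|$, the operator norm is $\|\cdot\|$, and $\|u\|_V^2=u^\top Vu$. The vector $g$ is standard Gaussian in $\mathbb R^n$. The expectation $\mathbb E_{t-1}$ conditions on everything before the draw in round $t$, including $y_t$. The letter $C$ denotes universal constants, and $\tilde O$ hides powers of $\log(dT/\delta)$. Real arithmetic, square roots and random draws have unit cost.

## 2. Main techniques

For $V=WW^\top\succ0$ define

$$\Phi(r,V)=\mathbb E\,h(r+Wg).$$

By convexity, $\Phi(r,V)\ge h(r)$ and $\Phi$ is nondecreasing in $V$. The first lemma is the stability bound for this potential.

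**Lemma 1** *Let $U_1$ maximize $\langle a,r+Wg\rangle$ over $\mathcal A$, and let $M_1=\mathbb E[W^\top U_1g^\top]$. Then $s^\top M_1s\ge0$ for all $s$. If $\lambda\ge1$ and $|s|\le1/(2\sqrt\lambda)$, then*

$$\Phi(r+Ws,V)\le\Phi(r,V)+\langle\mathbb EU_1,Ws\rangle+2s^\top M_1s+\sqrt n\,\|W\|e^{-\lambda/2}.$$

The second lemma takes the place of a union bound over comparators. Both lemmas are proved in Appendix A.

**Lemma 2** *There is a universal $C_1\ge1$ with the following property. Let $\lambda\ge1$ and $\beta=C_1\lambda$. Let $X_1,\dots,X_T$ be adapted random vectors in $\mathbb R^n$ such that almost surely*

$$|X_t|\le\frac1{2\sqrt{\beta(n+\lambda)}},\qquad\sum_tX_tX_t^\top\preceq\frac2\beta I .$$

*Let $\mathcal C$ be a closed symmetric convex set with $\mathbb P(g\in\mathcal C)\ge3/4$. Then $\sum_t(\mathbb E_{t-1}X_t-X_t)\in\frac14\mathcal C$ with probability at least $1-3e^{-\lambda}$.*

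### 2.1. Motivation: one bias for each increment

Let $\hat r_t$ be an unbiased estimate of the regret vector $r_t$. Let $V_{(t)}$ be an increasing predictable matrix that keeps up with the accumulated noise. A union bound calls for a bonus proportional to $\|u\|_{V_{(T)}}$. This is convex in $u$, so the oracle cannot maximize it.

A Gaussian with covariance $V_{(T)}$ is tractable. It need not dominate the noise, however, because the adversary influences $V_{(T)}$ after seeing the noise.

Suppose that $V_{(t)}$ is a sum of increments $\Delta_j$, where $\Delta_j$ is added at time $\tau_j$. Then

$$\sum_t(r_t-\hat r_t)=\sum_j\Delta_j\sum_{t>\tau_j}V_{(t)}^{-1}(r_t-\hat r_t).\tag{1}$$

Each $\Delta_j$ is known before its martingale starts. By Lemma 2, we can cover the $j$th term with a linear bias chosen at time $\tau_j$.

It remains to bound the cost of these biases. The derivative of the cost with respect to the increment is a correlation matrix $M$ of some distribution over actions. We explore with that distribution and build the estimator from $M$. The cost of a round is then at most the prediction error, times the normalized length of the estimate, times roughly $\sqrt{\bar d}$. Up to logarithms, the squared lengths sum to at most $d$, so Cauchy–Schwarz gives the regret bound.

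## 3. Algorithms

We state the results first and then describe the algorithms. Let $C_0$ be a sufficiently large universal constant, chosen after all the others, and put

$$\lambda=C_0\log(2nT/\delta),\quad\kappa=\min\{n,\log k\}+\lambda,\quad D=n\kappa\lambda^2,\quad D_0=n(n+\lambda)\lambda^2 .$$

Thus $D\le D_0$, $D=\tilde O(d\bar d)$ and $D_0=\tilde O(d^2)$. Any known upper bound on $k$ may be used in place of $k$.

**Theorem 3 (Second order)** *For every $\delta\in(0,1)$, Algorithm 1 uses $\mathrm{poly}(d,T)$ oracle calls and operations. Against any adaptive adversary, with probability at least $1-\delta$,*

$$\mathrm{Reg}_T\le C\big(\sqrt{DS_T}+D_0\big).$$

**Corollary 4 (Small losses)** *If all losses lie in $[0,1]$ and $m_t=0$, then $\mathrm{Reg}_T\le C(\sqrt{DL_T^*}+D_0)$ with probability at least $1-\delta$.*

The corollary follows from $S_T\le\sum_t\ell_t=L_T^*+\mathrm{Reg}_T$.

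**Theorem 5 (Path length)** *With the replay rule of Section 3.2, $\mathrm{Reg}_T\le C(\sqrt{D\,\mathrm{Path}_T}+D_0)$ with probability at least $1-2\delta$.*

For the last result there are $k$ experts. In round $t$ they reveal vectors $a_{t,1},\dots,a_{t,k}\in\mathbb R^d$, which may depend on the past. The learner follows one expert and observes its loss $\langle a_{t,i},y_t\rangle$. Now $L_T^*$ is the total loss of the best expert. A fixed action set is a special case.

**Theorem 6 (Expert advice)** *Suppose all losses lie in $[0,1]$ and $0<\eta\le1/(18d)$. With probability at least $1-\delta$, Algorithm 2 satisfies*

$$\mathrm{Reg}_T\le18\eta dL_T^*+\frac{6\log(3k/\delta)}\eta .$$

*Given a bound $L\ge L_T^*$, tuning $\eta$ yields $O(\sqrt{dL\log(3k/\delta)}+d\log(3k/\delta))$.*

In the worst case over action sets, these leading terms can be improved by at most logarithmic factors. To see this, run an instance that forces regret $\Omega(d\sqrt L)$ (Dani et al., 2007) or $\Omega(\sqrt{dL\log k})$ (Bacchiocchi et al., 2026) for $L$ rounds, and use zero losses afterwards. An affine rescaling puts the losses in $[0,1]$, at the cost of one coordinate. With $m_t=0$, all three data-dependent quantities are then $O(L)$.

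### 3.1. Log determinant barrier with Gaussian perturbations

We allow slightly more general feedback, which Section 3.2 needs. In round $t$ the algorithm draws an action $a_t$ together with an auxiliary vector $\zeta_t$. It receives $\xi_t\in[-4,4]$ with

$$\mathbb E_{t-1}[\xi_t\mid a_t,\zeta_t]=\langle a_t,y_t\rangle-m_t.\tag{2}$$

Theorem 3 is the case $\xi_t=\ell_t-m_t$ of the next statement.

**Proposition 7** *Under (2), with probability at least $1-\delta$, Algorithm 1 satisfies*

$$\sum_{t=1}^T(m_t+\xi_t)-L_T^*\le C\big(\sqrt{DS}+D_0\big),\qquad S=\sum_{t=1}^T\xi_t^2 .$$

The left side is at most $6T$, so we assume $T\ge D_0$ from now on. Set

$$\beta=C_1\lambda,\qquad\rho=2\sqrt\kappa,\qquad\theta=2^{12}\beta(n+\lambda),\qquad G=20nT^2 .$$

The algorithm runs in phases, and $V=WW^\top$ is fixed during each phase. The vector $R$ is the estimated regret plus all previous biases. The matrix $P$ records the noise of the current phase. The variables $A\succ P$ and $b\in\mathbb R^n$ describe the next increment and its bias. They are chosen to decrease

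$$\Psi=\Phi(R+b,V)+f(b,A)-\log\det(A-P)-\theta\operatorname{tr}A,$$

where

$$f(b,A)=8\,\mathbb E\,h_+(WAg-b).$$

Let $U_1$ and $M_1$ be as in Lemma 1 with $r=R+b$. A *design* is a finitely supported law $\pi$ of pairs $(a,\zeta)$, with $a\in\mathcal A$ and $|\zeta|\le\rho$, whose moments $x=\mathbb E_\pi a$ and $M=\mathbb E_\pi[W^\top a\zeta^\top]$ satisfy

$$|x-\mathbb EU_1|\le T^{-3},\tag{3}$$

$$2s^\top Ms\ge s^\top M_1s+s^\top(A-P)^{-1}s+\tfrac\theta2|s|^2\quad\text{for all }s.\tag{4}$$

These are approximate first-order conditions for $\Psi$.

---

**Algorithm 1: Log determinant barrier with Gaussian perturbations**

Initialize $V=I$ and $R=B_0:=8n\mathbf 1$. Run phases $j=1,2,\dots$ until $T$ rounds have been played.

1. Compute a Cholesky factorization $V=WW^\top$. If $\|W\|>T^2$, give up and play arbitrarily. Set $P=0$, $b=0$ and $A=I/G$.
2. Decrease $\Psi$ by gradient steps in $(b,A)$. If $\operatorname{tr}A$ reaches $[1,2]$, go to line 5. Otherwise stop at an approximately stationary point and compute a design $\pi$.
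3. Draw $(a_t,\zeta_t)\sim\pi$ and receive $\xi_t$. Let $H=\{s:\langle x,Ws\rangle=0\}$. Find $s_t\in H$ such that
$$s_t^\top Ms=-\xi_t\langle\zeta_t-\mathbb E_\pi\zeta,s\rangle\quad\text{for all }s\in H.\tag{5}$$
4. Set $R\leftarrow R+Ws_t$ and $P\leftarrow P+\beta s_ts_t^\top$. Return to line 2 with the current $(b,A)$.
5. Compute $c\in[f(b,A),f(b,A)+1]$ and let $B_j=(b+c\mathbf 1)/2$. Set $R\leftarrow R+B_j$ and $V\leftarrow V+WAW^\top$. End the phase.

---

Equation (5) has a unique solution by (4). The next lemma is proved in Appendix B.

**Lemma 8** *Algorithm 1 can be implemented with $\mathrm{poly}(T)$ oracle calls and operations so that, with probability at least $1-\delta/3$, the following holds throughout the run. Line 2 never increases $\Psi$ and preserves $A\succ P$. It ends either with $\operatorname{tr}A\in[1,2]$, or with $\operatorname{tr}A<1$ and a design. Line 5 returns a valid $c$.*

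**Proof [Proposition 7]** We stop the analysis if the algorithm gives up or a computation in Lemma 8 fails. Either event is determined before the next draw, so stopping preserves the martingale properties used below. Subscripts $j$ indicate the last values in phase $j$, before the updates of line 5. We write $x_t$ for the mean action of the design in round $t$.

**Step 1: The estimator.** Let $r_t=\langle x_t,y_t\rangle\mathbf 1-y_t$ and $\hat r_t=Ws_t$. Then $\langle u,r_t\rangle=\langle x_t-u,y_t\rangle$ for $u\in\mathcal A$, and $W^{-1}r_t\in H$. By (2), the right side of (5) has conditional mean

$$-\mathbb E_\pi[\langle a-x_t,y_t\rangle\langle\zeta,s\rangle]=\mathbb E_\pi[\langle a,r_t\rangle\langle\zeta,s\rangle]=(W^{-1}r_t)^\top Ms .$$

Hence $\mathbb E_{t-1}\hat r_t=r_t$. Taking $s=s_t$ in (4) and (5) gives

$$s_t^\top M_1s_t+s_t^\top(A-P)^{-1}s_t+\tfrac\theta2|s_t|^2\le4\rho|\xi_t||s_t|.\tag{6}$$

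Since $|\xi_t|\le4$ and $\rho\le2\sqrt{n+\lambda}$, it follows that

$$|s_t|\le\frac{32\rho}\theta\le\frac1{64\beta\sqrt{n+\lambda}},\qquad\beta s_t^\top(A-P)^{-1}s_t\le\frac12 .\tag{7}$$

So after line 4 the matrix $A-P$ is at least half its previous value. In particular $P\prec A$ and $\operatorname{tr}P\le1$ at all times.

A completed phase multiplies $\det V$ by $\det(I+A)\ge1+\operatorname{tr}A\ge2$. A phase passes line 1 only if $\det V\le T^{4n}$. The number $J$ of such phases therefore satisfies

$$J\le1+4n\log_2T\le n\lambda,\qquad\sum_t|s_t|^2\le J/\beta.\tag{8}$$

**Step 2: The biases.** Put $W_0=A_0=I$. For $j=0$ and for each completed phase define

$$\mathcal C_j=\{z:|\langle u,W_jA_jz\rangle|\le2\langle u,B_j\rangle\text{ for all }u\in\mathcal A\}.$$

For $j\ge1$, Markov's inequality gives $\mathbb P(h(W_jA_jg-b)>c)\le1/8$. By symmetry of $g$, the set $\mathcal C_j$ has Gaussian measure at least $3/4$. The same holds for $j=0$, since $\mathbb Eh_+(g)\le2n$.

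A scalar Gaussian lies within one standard deviation of its mean with probability less than $3/4$. Thus $|A_jW_j^\top u|\le2\langle u,B_j\rangle$ for all $u\in\mathcal A$. For $j\ge1$ this yields

$$\|u\|_{V_{j+1}}^2=\|u\|_{V_j}^2+\langle W_j^\top u,A_jW_j^\top u\rangle\le\big(\|u\|_{V_j}+\langle u,B_j\rangle\big)^2 .$$

Also $|u|\le8n=\langle u,B_0\rangle$. Writing $B$ for the sum of the biases added so far, including $B_0$, we obtain

$$\|u\|_V\le\langle u,B\rangle\quad\text{for all }u\in\mathcal A.\tag{9}$$

**Step 3: The potential.** Jensen's inequality gives $h(-b)\le f(b,A)$. Since $\operatorname{tr}A\le2\le n$, we also have $\log\det(A-P)\le0$. Therefore

$$\Phi(R,V)\le\Phi(R+b,V)+f(b,A)\le\Psi+2\theta.\tag{10}$$

At the start of a phase, $f(0,I/G)\le16nT^2/G\le1$. So at that point $\Psi\le\Phi(R,V)+1+n\lambda$.

Line 2 does not increase $\Psi$. In line 4, condition (3) and $s_t\in H$ give $\langle\mathbb EU_1,Ws_t\rangle\le1/T$. By (7), the barrier increases by

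$$-\log\big(1-\beta s_t^\top(A-P)^{-1}s_t\big)\le2\beta s_t^\top(A-P)^{-1}s_t .$$

Lemma 1 and (6) now show that line 4 increases $\Psi$ by at most

$$2/T+8\beta\rho|\xi_t||s_t| .$$

Let $R'$ and $V'$ be the values after line 5. We have $V'\preceq W(I+A/2)^2W^\top$ and $\mathbb Eh(WAg-2B_j)\le f(b,A)/8-c\le0$. Sublinearity of $h$ and (10) give

$$\begin{aligned}\Phi(R',V')&\le\mathbb E\,h\big(R+B_j+Wg+\tfrac12WAg\big)\\&\le\Phi(R+2B_j,V)+\tfrac12\mathbb E\,h(WAg-2B_j)\\&\le\Phi(R+b,V)+c\ \le\ \Psi+2\theta+1 .\end{aligned}$$

Initially $\Phi(R,V)\le10n$. We sum the increases and apply Cauchy–Schwarz with (8). At every point of the run, both $\Psi$ and $\Phi(R,V)$ are at most

$$10n+2+J(2+n\lambda+2\theta)+8\rho\sqrt{\beta JS}\le C\big(\sqrt{DS}+D_0\big).\tag{11}$$

**Step 4: Concentration.** Fix $\tau\le T$ and let $j(t)$ be the phase containing round $t$. Since $V_j=\sum_{i<j}W_iA_iW_i^\top$, identity (1) becomes

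$$\sum_{t\le\tau}(r_t-\hat r_t)=\sum_{i\ge0}W_iA_iZ_{i,\tau},\qquad Z_{i,\tau}=\sum_{t\le\tau:\,j(t)>i}W_i^\top V_{j(t)}^{-1}(r_t-\hat r_t).$$

Condition on the history at the end of phase $i$, which determines $\mathcal C_i$. The increments of $Z_{i,\tau}$ are $\mathbb E_{t-1}X_t-X_t$, where $X_t=W_i^\top W_{j(t)}^{-\top}s_t$. Because $W_iW_i^\top\preceq V_{j(t)}$, we have $|X_t|\le|s_t|$.

For an unfinished phase, define $V_{j+1}=W_j(I+P_j)W_j^\top$. In every phase $P_j\preceq I$ and $V_{j+1}\succeq W_j(I+P_j)W_j^\top$, so

$$V_j^{-1}-V_{j+1}^{-1}\succeq\tfrac12W_j^{-\top}P_jW_j^{-1}.$$

Telescoping gives

$$\sum_tX_tX_t^\top\preceq\frac1\beta\sum_{j>i}W_i^\top W_j^{-\top}P_jW_j^{-1}W_i\preceq\frac2\beta W_i^\top V_{i+1}^{-1}W_i\preceq\frac2\beta I .$$

Together with (7), this verifies the conditions of Lemma 2. By a union bound, with probability at least $1-\delta/3$ we have $Z_{i,\tau}\in\frac14\mathcal C_i$ for all $i$ and $\tau$. On this event, $\sum_{t\le\tau}\langle u,r_t-\hat r_t\rangle\le\frac12\langle u,B\rangle$ for all $u\in\mathcal A$.

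Recall that $R=B+\sum_{t\le\tau}\hat r_t$. Using (9), at every point of the run and for all $u\in\mathcal A$,

$$\sum_{t\le\tau}\langle x_t-u,y_t\rangle+\tfrac12\|u\|_V\le\langle u,R\rangle\le\Phi(R,V).\tag{12}$$

**Step 5: Conclusion.** Since $S\le16T$ and $D\le D_0\le T$, inequalities (11) and (12) imply $\|e_i\|_V\le CT$ for each $i$. Hence $\|W\|^2\le\operatorname{tr}V\le CnT^2\le T^4$ when $C_0$ is large. So the algorithm never gives up, and

$$\sum_{t=1}^T\langle x_t,y_t\rangle-L_T^*\le C\big(\sqrt{DS}+D_0\big).$$

Finally, $\mathbb E_{t-1}\xi_t=\langle x_t,y_t\rangle-m_t$. Apply inequality (13) of Appendix A to $\eta\xi_t$, for $\eta=2^{-i-3}$ and $0\le i\le\log_2T$. With probability at least $1-\delta/3$,

$$\sum_t\big(m_t+\xi_t-\langle x_t,y_t\rangle\big)\le\min_\eta(\eta S+\lambda/\eta)\le C(\sqrt{\lambda S}+\lambda).$$

Adding the last two displays proves the proposition. ∎

### 3.2. Replaying the previous action

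Put $\ell_0=0$, let $a_0$ be arbitrary, and write $d_t=\ell_t-\ell_{t-1}$. Let $E_t$ be the sum of $|d_s|$ over the replay rounds $s\le t$. Define

$$\alpha_t=\min\{1/2,\,D/E_{t-1}\},\qquad\omega_t=\alpha_t(1-\ell_{t-1})\in[0,1].$$

With probability $\omega_t/(1+\omega_t)$, round $t$ is a *replay round*. The learner repeats its last action and passes $\xi_t=0$ to Algorithm 1. Otherwise it plays the action drawn by Algorithm 1 and passes $\xi_t=(1+\omega_t)d_t$.

This feedback satisfies (2) with $m_t=\ell_{t-1}$. Replaying more often after small losses produces a negative multiple of $\sum_td_t^2$, which absorbs the leading term of Proposition 7. Appendix C gives the proof of Theorem 5.

### 3.3. Exponential weights with negative exploration

In a small-loss analysis, the variance term is a weighted sum of the losses of actions with high leverage. We cancel it by playing those actions less often than their weights prescribe. The required weights solve a fixed point problem related to the Student-$t$ estimator of scatter (Kent and Tyler, 1991).

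**Lemma 9** *Let $p$ be a probability vector, $a_1,\dots,a_k\in\mathbb R^d$ and $\gamma>0$. There is a vector $v\ge0$ such that, with $\Sigma=\sum_iv_ia_ia_i^\top$ and its pseudoinverse $\Sigma^+$,*

$$\sum_iv_i\ge1-\gamma d,\qquad v_i\big(1+\gamma a_i^\top\Sigma^+a_i\big)\le p_i\quad\text{for all }i.$$

---

**Algorithm 2: Exponential weights with negative exploration**

Initialize $w_{1,i}=1$. In round $t$, write $a_i=a_{t,i}$.

1. Let $p_i\propto w_{t,i}$. Take $v$ and $\Sigma$ from Lemma 9 with $\gamma=8\eta$, and set $\sigma_i=\sqrt{v_i/p_i}$.
2. Follow expert $I\sim q$, where $q_i\propto p_i\sigma_i(1+\sigma_i^2)$, and observe $\ell_t$.
3. Set $\hat y_t=(v_I/q_I)\Sigma^+a_I\ell_t$ and $w_{t+1,i}=w_{t,i}/(1+\eta\sigma_i\langle a_i,\hat y_t\rangle)$.

---

Lemma 9 and Theorem 6 are proved in Appendix D. We make no claim about the running time of this algorithm.

## 4. Discussion

Up to logarithms, the minimax factor $\sqrt{d\min\{d,\log k\}}$ is compatible with adaptive adversaries, data dependence and polynomial time all at once.

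Three limitations remain. The additive term in Theorem 3 is $\tilde O(d^2)$, whereas Theorem 6 has $d\log(k/\delta)$. The polynomial in the running time has a large degree. Finally, our predictions are scalars, and we have not obtained a bound in terms of $\sum_t\|y_t-\bar y\|_*^2$, where $\bar y$ is the average loss vector.

## Appendix A. Proofs of Lemmas 1 and 2

**Proof [Lemma 1]** Write $s=|s|v$ with $|v|=1$, and let $g_\perp$ be the component of $g$ orthogonal to $v$. The function $F(z)=\mathbb Eh(r+W(g_\perp+zv))$ is convex and $2\sqrt n\|W\|$-Lipschitz. Its second derivative is therefore a nonnegative measure $\mu$ of mass at most $4\sqrt n\|W\|$.

Let $\varphi$ be the standard normal density and $\psi(t)=\Phi(r+tWv,V)$. Then $\psi'(0)=\langle\mathbb EU_1,Wv\rangle$ and $\psi''(t)=\int\varphi(z-t)\,\mu(dz)$. Integration by parts gives

$$0\le\psi''(0)=\int zF'(z)\varphi(z)\,dz=v^\top M_1v .$$

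Let $0\le t\le|s|$. If $|z|\le2\sqrt\lambda$, then $\varphi(z-t)\le e\varphi(z)$. Otherwise $\varphi(z-t)\le e^{-\lambda/2}$. Hence $\psi''(t)\le e\,v^\top M_1v+4\sqrt n\|W\|e^{-\lambda/2}$, and Taylor's theorem gives the claim. ∎

For $z\ge-1/2$ we have $e^{z-z^2}\le1+z$. Consequently, adapted random variables $z_t\ge-1/2$ satisfy

$$\mathbb E\exp\Big(\sum_t\big(z_t-\mathbb E_{t-1}z_t-z_t^2\big)\Big)\le1.\tag{13}$$

We also use the tail form of Talagrand's comparison theorem (Vershynin, 2018, Theorems 8.5.5 and 8.6.1). Suppose a random vector $Y$ satisfies $\mathbb P(|\langle v,Y\rangle|>z)\le2e^{-z^2/32}$ for all unit $v$ and $z\ge0$. Then, for any bounded symmetric $\mathcal K\subset\mathbb R^n$, with probability at least $1-2e^{-\lambda}$,

$$\sup_{v\in\mathcal K}\langle v,Y\rangle\le C\Big(\mathbb E\sup_{v\in\mathcal K}\langle v,g\rangle+\sqrt\lambda\sup_{v\in\mathcal K}|v|\Big).\tag{14}$$

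**Proof [Lemma 2]** Let $Z=\sqrt\beta\sum_t(\mathbb E_{t-1}X_t-X_t)$ and $z_0=\sqrt{n+\lambda}$. Applying (13) to $z_t=-\sqrt\beta\langle v,X_t\rangle$ gives

$$\mathbb Ee^{\langle v,Z\rangle}\le e^{2|v|^2}\quad\text{whenever }|v|\le z_0 .$$

Thus $\mathbb P(\langle v,Z\rangle>z)\le e^{-z^2/8}$ for unit $v$ and $0\le z\le4z_0$. A $1/2$-net of the sphere then gives $\mathbb P(|Z|>8z_0)\le5^ne^{-2z_0^2}\le e^{-\lambda}$. The truncated vector $Y=Z\,\mathbb I\{|Z|\le8z_0\}$ satisfies the hypothesis of (14).

Take $\mathcal K$ to be the polar of $\mathcal C$. For $v\in\mathcal K$ we have $\mathbb P(|\langle v,g\rangle|\le1)\ge3/4$, so $|v|\le1$. The function $\sup_{v\in\mathcal K}\langle v,g\rangle$ is therefore 1-Lipschitz in $g$. Its median and variance are at most 1, so its mean is at most 2.

By (14), $Z\in3C\sqrt\lambda\,\mathcal C$ with probability at least $1-3e^{-\lambda}$. Any $C_1\ge(12C)^2$ now suffices. ∎

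## Appendix B. Proof of Lemma 8

Since $T\ge D_0$, both $n$ and $\lambda$ are at most $T$. Here "polynomial" means $T^{O(1)}$, with an exponent independent of $C_0$. Put $\varepsilon=T^{-6}$.

Each random quantity that we average below is subgaussian around its mean, with a polynomial parameter. Polynomially many samples therefore give error at most $\varepsilon/4$ with probability at least $1-e^{-\lambda}$. In particular, this implements line 5.

We show that, until the first sampling failure, the run uses polynomially many steps and has the stated properties. A union bound then gives failure probability at most $\delta/3$ when $C_0$ is large. A time limit ensures polynomial running time on the failure event as well.

**Step 1: Gradients.** Let $U_2$ maximize $\langle a,WAg-b\rangle$ over $\mathcal A$, and set

$$\chi=8\,\mathbb I\{h(WAg-b)>0\},\qquad M_2=\mathbb E[\chi W^\top U_2g^\top],\qquad\Gamma=A-P .$$

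Writing $\operatorname{sym}M=(M+M^\top)/2$, we have

$$\nabla_b\Psi=\mathbb EU_1-\mathbb E[\chi U_2],\qquad\nabla_A\Psi=\operatorname{sym}M_2-\Gamma^{-1}-\theta I.\tag{15}$$

Each sample of these gradients costs two oracle calls. Also $\|M_2\|\le16nT^2\le G-1$.

On the convex region $\{\Gamma\succeq I/(2G),\ \operatorname{tr}A\le2\}$, the gradient has a polynomial Lipschitz constant $K$. This is immediate for the barrier. For the two Gaussian terms, change variables to $z=R+b+Wg$ and $z=WAg-b$, respectively, and differentiate under the integral. The maximizer and $\chi$ become bounded functions of $z$ alone. The resulting derivatives are polynomially bounded because $\|W\|\le T^2$, $\|W^{-1}\|\le1$ and $\|(WA)^{-1}\|\le2G$.

**Step 2: Descent.** Take steps against the estimated gradient. Stop when $\operatorname{tr}A\ge1$, or otherwise when the estimate has norm at most $\varepsilon$. Use an inverse-polynomial step size $\eta\le\min\{1/(2K),1/(2G^2)\}$, small enough that one step changes $\operatorname{tr}A$ by at most 1.

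After a step, the new matrix $\Gamma'$ satisfies

$$\Gamma'\succeq\Gamma+\eta\Gamma^{-1}-\eta GI .$$

On the right side, eigenvalues of $\Gamma$ below $1/G$ do not decrease, and the others remain at least $1/(2G)$. So the iterates stay in the region of Step 1. Each step therefore decreases $\Psi$ by at least $\eta\varepsilon^2/2$.

If the descent stops with $\operatorname{tr}A<1$, then $|\nabla\Psi|\le2\varepsilon$, and (15) gives $\Gamma\succeq I/G$. By (7), $\Gamma\succeq I/(2G)$ after line 4. Hence the next descent also starts in the region.

By (11), $\Psi\le CT$. By (9), the total bias is nonnegative on $\mathcal A$. Since $|\hat r_t|\le T^2$, inequality (10) gives $\Psi\ge h(R)-2\theta\ge-T^3-2\theta$. Each descent thus has polynomially many steps, and there are at most $T+J$ descents.

**Step 3: The sampling distribution.** Suppose $|\nabla\Psi|\le2\varepsilon$. Define a finite measure $\nu$ on pairs $(a,g)$ by

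$$\int\phi\,d\nu=\mathbb E[\phi(U_1,g)+\chi\,\phi(U_2,g)].$$

By (15) and the definitions,

$$\Big|\int a\,d\nu-2\mathbb EU_1\Big|\le2\varepsilon,\qquad\int W^\top ag^\top d\nu=M_1+M_2.\tag{16}$$

Taking the inner product with $\mathbf 1$ shows that the mass of $\nu$ is within $2\sqrt n\varepsilon$ of 2. Let $\hat\nu$ be the empirical version of $\nu$, formed from polynomially many fresh Gaussian samples.

**Step 4: Shortening the Gaussian vectors.** We assign a vector $\zeta$ to each atom of $\hat\nu$ so that

$$|\zeta|\le\rho,\qquad\Big\|\int a(\zeta-g)^\top d\hat\nu\Big\|_F\le3\varepsilon.\tag{17}$$

This is a least-squares problem over a product of balls. If error $2\varepsilon$ is attainable, projected gradient descent achieves (17) in polynomial time. We now show that it is attainable.

If $\log k\ge n$, take $\zeta=g$. Each sample satisfies $|g|\le\sqrt n+\sqrt{2\lambda}\le\rho$ with probability at least $1-e^{-\lambda}$.

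If $\log k<n$, let $p(a)$ be the $\nu$-mass of action $a$. Under $\nu$, the conditional law of $g$ given $a$ has density at most $9/p(a)$ with respect to the Gaussian. Let $z(a)$ be its mean. Jensen's inequality gives

$$e^{|z(a)|^2}\le\frac9{p(a)}\,\mathbb Ee^{\langle z(a),g\rangle}=\frac9{p(a)}e^{|z(a)|^2/2}.$$

So $|z(a)|\le\rho$ whenever $p(a)\ge e^{-\lambda}/k$. Take $\zeta=z(a)$ for these actions and $\zeta=0$ for the rest. The rest have total mass at most $e^{-\lambda}$, so Cauchy–Schwarz gives

$$\Big\|\int a(\zeta-g)^\top d\nu\Big\|_F\le6ne^{-\lambda/2}\le\varepsilon .$$

This choice of $\zeta$ does not depend on the sample. Replacing $\nu$ by $\hat\nu$ therefore adds a sampling error of at most $\varepsilon$. The conditional means serve only to prove feasibility, and the algorithm never computes them.

**Step 5: The design conditions.** Let $\pi$ be the law of $(a,\zeta)$ under $\hat\nu$, normalized to have mass one. By (16), (17) and the sampling bounds,

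$$|x-\mathbb EU_1|\le Cn\varepsilon\le T^{-3},\qquad\|2M-M_1-M_2\|\le Cn^{3/2}T^2\varepsilon\le1 .$$

The first inequality is (3). By (15), $\operatorname{sym}M_2\succeq\Gamma^{-1}+(\theta-2\varepsilon)I$. Together with the second inequality, this gives (4). ∎

## Appendix C. Proof of Theorem 5

**Step 1: The negative term.** Let $Q=\sum_td_t^2$, so that $S\le4Q$. With $\psi(z)=z-z^2/2$,

$$(1-\ell_{t-1})d_t=\psi(\ell_t)-\psi(\ell_{t-1})+d_t^2/2 .$$

The sequence $\alpha_t\le1/2$ is nonincreasing, $\psi(0)=0$, and $\psi\ge-3/2$ on $[-1,1]$. Summation by parts gives $\sum_t\omega_td_t\ge\alpha_TQ/2-1$.

We have $m_t+\xi_t=\ell_t+\omega_td_t$, except on replay rounds, where the two sides differ by at most $2|d_t|$. Hence

$$\sum_t(m_t+\xi_t)\ge\sum_t\ell_t+\alpha_TQ/2-2E_T-1 .$$

By Proposition 7, with probability at least $1-\delta$,

$$\mathrm{Reg}_T\le C(\sqrt{DQ}+D_0)-\alpha_TQ/2+2E_T+1\le C'(E_T+D_0).$$

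The last step maximizes over $Q$ and uses $D/\alpha_T\le2D+E_T$.

**Step 2: The cost of replays.** Fix $z=2^iD$ with $0\le i\le\log_2T$, and let $X_t=(E_t-E_{t-1})\,\mathbb I\{E_{t-1}\ge z\}\in[0,2]$.

If $E_{t-1}\ge z$, a replay has probability at most $2D/z$. On a replay round, $|d_t|\le\|y_t-y_{t-1}\|_*$. Thus $\sum_t\mathbb E_{t-1}X_t\le2D\,\mathrm{Path}_T/z$.

Since $\mathbb E_{t-1}e^{X_t/2}\le e^{\mathbb E_{t-1}X_t}$, with probability at least $1-e^{-\lambda}$,

$$E_T\le z+2+\sum_tX_t\le z+2+4D\,\mathrm{Path}_T/z+2\lambda .$$

Take a union bound over $i$, and choose $z$ within a factor two of $\max\{D,\sqrt{D\,\mathrm{Path}_T}\}$. This gives $E_T\le C(\sqrt{D\,\mathrm{Path}_T}+D)$ with probability at least $1-\delta$. ∎

## Appendix D. Proof of Theorem 6

**Proof [Lemma 9]** For $\epsilon>0$ let $\Sigma_\epsilon(v)=\epsilon I+\sum_iv_ia_ia_i^\top$. Brouwer's theorem on $\prod_i[0,p_i]$ gives $v^\epsilon$ with

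$$v_i^\epsilon\big(1+\gamma a_i^\top\Sigma_\epsilon(v^\epsilon)^{-1}a_i\big)=p_i .$$

Summing over $i$ yields $\sum_iv_i^\epsilon\ge1-\gamma d$. For every $z\in\mathbb R^d$ we also have

$$v_i^\epsilon\Big(1+\gamma\big(2\langle a_i,z\rangle-z^\top\Sigma_\epsilon(v^\epsilon)z\big)\Big)\le p_i .$$

Let $v$ be a limit point as $\epsilon\to0$, and take $z=\Sigma^+a_i$ in the limiting inequality. ∎

**Proof [Theorem 6]**

**Step 1: Basic bounds.** Fix a round. Write $\ell(i)=\langle a_i,y_t\rangle$, $\tau_i=a_i^\top\Sigma^+a_i$ and $z_i=\eta\sigma_i\langle a_i,\hat y_t\rangle$. Lemma 9 gives

$$8\eta\sigma_i^2\tau_i\le1-\sigma_i^2.\tag{18}$$

Let $\tilde q_i=p_i\sigma_i(1+\sigma_i^2)/2$, which lies in $[v_i,p_i]$. Then $\sum_i\tilde q_i\in[1-8\eta d,1]$ and $v_I/q_I\le2\sigma_I$. By Cauchy–Schwarz and (18),

$$|z_i|\le2\eta\,\sigma_i\sqrt{\tau_i}\,\sigma_I\sqrt{\tau_I}\le1/4 .$$

If $\sigma_i>0$, then $a_i$ lies in the range of $\Sigma$. Since $\mathbb E_{t-1}\hat y_t=\Sigma^+\Sigma y_t$, we get $\mathbb E_{t-1}z_i=\eta\sigma_i\ell(i)$ for every $i$.

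**Step 2: Cancelling the variance.** We have $\sum_ip_iz_i^2=\eta^2\hat y_t^\top\Sigma\hat y_t$. Using $\ell(i)^2\le\ell(i)$ and (18),

$$\mathbb E_{t-1}\sum_ip_iz_i^2\le2\eta^2\sum_ip_i\sigma_i^3\tau_i\ell(i)\le\frac\eta4\sum_ip_i\sigma_i(1-\sigma_i^2)\ell(i).$$

Since $1/(1+z)\le1-z+2z^2$ for $|z|\le1/4$, it follows that

$$\mathbb E_{t-1}\frac{\sum_iw_{t+1,i}}{\sum_iw_{t,i}}\le1-\eta\sum_i\tilde q_i\ell(i)\le\exp\big(-\eta(1-8\eta d)\,\mathbb E_{t-1}\ell_t\big).$$

For each expert we also have $\mathbb E_{t-1}[w_{t,i}/w_{t+1,i}]=1+\eta\sigma_i\ell(i)\le e^{\eta\ell(i)}$.

**Step 3: Concentration.** Let $\bar L=\sum_t\mathbb E_{t-1}\ell_t$. The two bounds of Step 2 define nonnegative supermartingales. By Markov's inequality, with probability at least $1-2\delta/3$,

$$\log\sum_iw_{T+1,i}\le\log(3k/\delta)-\eta(1-8\eta d)\bar L$$

and, for every $i$,

$$-\log w_{T+1,i}\le\log(3k/\delta)+\eta\sum_t\langle a_{t,i},y_t\rangle .$$

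Therefore $(1-8\eta d)\bar L\le L_T^*+2\log(3k/\delta)/\eta$.

Next, $\mathbb E_{t-1}e^{\eta\ell_t}\le\exp(\eta(1+\eta)\mathbb E_{t-1}\ell_t)$. So with probability at least $1-\delta/3$ we have $\sum_t\ell_t\le(1+\eta)\bar L+\log(3/\delta)/\eta$. Because $(1-9\eta d)(1+\eta)\le1-8\eta d$, these bounds combine to give

$$(1-9\eta d)\sum_t\ell_t\le L_T^*+3\log(3k/\delta)/\eta .$$

Rearranging and using $1-9\eta d\ge1/2$ proves the theorem. ∎
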